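# Almost Sure Control of Unknown Stochastic Pure Feedback Systems with Pure State Constraints: The Sharp Growth Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast state-dependent bounds must widen if a pure feedback system driven by Brownian noise is to respect them with probability one. The bound on the $k$th variable may depend on time and on the preceding states. What matters is its growth as the clearance $h_j$ to an earlier constraint tends to zero, and the critical rate is $h_j^{-(2(k-j)-1)}$. The plant has linearly growing drift, gains bounded above and away from zero, and bounded diffusion. If the bounds are regular and exceed every critical rate by a power, one switching controller keeps all constraints almost surely from every admissible state, with state and input bounded in probability. It uses no model, control direction or noise intensity. Conversely, for power-law bounds and uniformly nondegenerate noise, one exponent below its critical value defeats every controller, even one that knows the plant. The critical rate itself is settled for a chain of $n\ge2$ integrators with noise in the first equation and the single state constraint $x_1>0$. There, a nonincreasing input bound $\Psi(x_1)$ suffices if and only if $\int_0^1(s^2\Psi(s))^{1/(2n-3)}ds=\infty$.

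## I. Introduction

State constraints have been a central concern of adaptive nonlinear control since Tee et al. [1] combined Barrier Lyapunov Functions (BLFs) with backstepping. In [2], Liu and Tong treated pure feedback systems with constant bounds on all states. In [3], Cao et al. allowed time-varying bounds. Model-free designs for output constraints appear in [4], [5]. In [6], Mishra and Verma considered *pure state constraints*, whose bounds depend on the state as well as on time. They left open the stochastic case with asymmetric constraints.

BLF designs for stochastic systems with constant bounds have been proposed, for example in [7]. However, a bounded drift cannot confine a nondegenerate diffusion. Before designing a controller, one must therefore ask which constraints can be kept with probability one at all.

The answer is known when the input acts directly on the constrained variable. Feller's test [8] shows that the critical drift is of order $1/h$ at distance $h$ from the boundary. Singular feedbacks of this kind also arise in state-constrained optimal control [9], [10]. In [11], So et al. used this rate to correct earlier almost sure safety claims; see also [12]. For higher relative degree, [13]–[15] give sufficient barrier conditions or probability estimates for a known model. They do not determine how large the other states and the input must be allowed to become.

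This paper addresses that question for pure feedback systems of any order. Under nondegenerate noise, state dependence of the kind introduced in [6] turns out to be necessary: each bound must blow up at the boundary of every earlier constraint. The contributions are as follows, under Assumptions 1 and 2 below.

1. If the bounds blow up faster, by a power, than the rates with exponents $1,3,5,\dots$, one model-free controller keeps them almost surely (Theorem 1). No feasibility condition links the constraints to the constants of the plant.
2. For power-law bounds and uniformly nondegenerate noise, none of these exponents can be lowered (Theorem 2 and Corollary 1). Away from the critical exponents, knowing the model does not enlarge the family of power-law constraints that can be kept.
3. For an integrator chain with one state constraint, an exact integral test extends Feller's test to every relative degree (Theorem 3). With several state constraints, the case of equality in the exponents remains open.

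**Table I. Comparison with earlier problems**

| | Noise | Relative degree | Bounds on the later states | Model | Result |
|---|---|---|---|---|---|
| [2], [3] | none | any | constant or time-varying | unknown | design |
| [6] | none | any | state-dependent | unknown | design |
| [8], [11] | Brownian | one | none | known | sharp rate |
| [13]–[15] | Brownian | any | none | known | sufficient conditions |
| This paper | Brownian | any | state-dependent | unknown | design and sharp exponents |

Section II states the problem. Section III constructs the controller, and Section IV proves its properties. Section V contains the converse and the integral test. Section VI discusses an example, and Section VII concludes.

The following notation is used.

- $\mathbb N_m=\{1,\dots,m\}$ and $\bar x_i=(x_1,\dots,x_i)$.
- $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm.
- The constants $C$ and $K$ may change from line to line.

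Standard facts of stochastic calculus are taken from [16].

## II. System Description and Problem Statement

Consider the system

$$
dx_i=\big(f_i(t,\bar x_i)+\sigma_i b_i(t,\bar x_{i+1})\,x_{i+1}\big)dt+G_i(t,x)\,dW,\qquad i\in\mathbb N_n. \tag{1}
$$

Here $x=\bar x_n$ is measured, $x_{n+1}=u$ is the input, $y=x_1$ is the output, and $W$ is a vector Brownian motion. The functions $f_i,b_i$, the rows $G_i$ of the matrix $G$, and the signs $\sigma_i\in\{-1,1\}$ are unknown.

*Assumption 1:* The coefficients of (1) are measurable, and locally Lipschitz in $(x,u)$ uniformly in $t$. For some unknown $L\ge1$,

$$
|f_i|\le L(1+|\bar x_i|),\qquad 1/L\le b_i\le L,\qquad \|G_i\|\le L. \tag{2}
$$

By the mean value theorem, this covers non-affine drifts $F_i(t,\bar x_{i+1})$ of linear growth with $1/L\le|\partial F_i/\partial x_{i+1}|\le L$. Bounded disturbances are included in $f_i$.

If the desired output $y_d$ is bounded and Lipschitz, replacing $x_1$ by $x_1-y_d$ preserves Assumption 1. From now on, $x_1$ denotes the tracking error.

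The constraints are

$$
-\Psi_i^-(t,\bar x_{i-1})<x_i<\Psi_i^+(t,\bar x_{i-1}),\qquad i\in\mathbb N_{n+1}. \tag{3}
$$

Let $\Omega_0=[0,\infty)$, and let $\Omega_i$ be the set of $(t,\bar x_i)$ satisfying the first $i$ constraints. The known functions $\Psi_i^\pm$ are defined on $\Omega_{i-1}$. A constraint $|x_i|<\Psi_i(\bar x_i,t)$, as in [6], has the form (3) whenever its solutions $x_i$ form a bounded interval around zero.

The *clearances* are

$$
h_i=\min\{\Psi_i^+-x_i,\ \Psi_i^-+x_i\},\qquad h=\min_{i\in\mathbb N_n}h_i. \tag{4}
$$

*Assumption 2:* All $\Psi_i^\pm$ are bounded below by a constant $c_0>0$, and $\Psi_1^\pm$ are bounded above. For $i\le n$, the functions $\Psi_i^\pm$ are $C^2$. For every $R$, their first derivatives are bounded on the set where $|\bar x_{i-1}|\le R$ and $h_1,\dots,h_{i-1}\ge1/R$. The input bounds $\Psi_{n+1}^\pm$ are either finite and continuous, or identically $+\infty$.

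The next assumption is used only for the converse.

*Assumption 3:* $GG^T\ge I/L$.

*Definition 1:* The constraints *widen with order* $\gamma$ if, for some $c>0$,

$$
\Psi_k^\pm\ge c\,h_j^{\,1-\gamma(k-j)}\quad\text{on }\Omega_{k-1},\qquad 1\le j<k\le n+1. \tag{5}
$$

*Definition 2:* A nonanticipative input *enforces* (3) if, with probability one, the solution exists and satisfies (3) for all $t\ge0$.

*Problem Statement:* Determine which constraints can be enforced from an initial state with $(0,x(0))\in\Omega_n$. For these constraints, find one controller for all plants such that (i) the constraints are enforced, (ii) the state and input are bounded in probability, and (iii) the tracking error stays in its prescribed band.

The following lemma is standard in robust stabilization; see, e.g., [17].

*Lemma 1:* Fix $q\ge1$, $m\ge1$ and signs $\sigma_1,\dots,\sigma_q$. There are a row vector $\kappa$ and a constant $K$ with the following property. For all measurable $b_i(t)\in[1/m,m]$, the transition matrix of

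$$\dot z_i=\sigma_ib_i(t)z_{i+1}\quad(i\in\mathbb N_q),\qquad z_{q+1}=\kappa\bar z_q$$

has norm at most $Ke^{-(t-s)/K}$ for $t\ge s$.

*Proof.* It suffices to find a positive definite quadratic form $V$ with $\dot V\le-\|\bar z_q\|^2$. For $q=1$, take $\kappa=-\sigma_1m$ and $V=z_1^2$. Given $\kappa$ and $V$ for $q-1$, put $e=z_q-\kappa\bar z_{q-1}$ and $z_{q+1}=-\sigma_q\mu e$. Then

$$\tfrac{d}{dt}(V+e^2)\le-\|\bar z_{q-1}\|^2+K\|\bar z_{q-1}\||e|+(K-2\mu/m)e^2 .$$

The right side is negative definite for large $\mu$, so a multiple of $V+e^2$ works. $\square$

## III. Adaptive Switching Controller

Throughout this section, Assumptions 1 and 2 hold and the constraints widen with order $\gamma>2$. Choose $0<H<1/2$, $\alpha$ and $\theta$ with

$$
1<\alpha<H\theta,\qquad \theta<\gamma. \tag{6}
$$

The noise enters the analysis only through $D(t)=\int_0^tG\,dW$ and its Hölder constants

$$
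N_\ell=\sup_{\ell\le s<t\le\ell+1}\frac{|D(t)-D(s)|}{(t-s)^H},\qquad \ell=0,1,\dots \tag{7}
$$

All estimates in this section are pathwise and concern one *window* $[\ell,\ell+1)$. Write $N=N_\ell$.

The controller idles until some state $x_j$ comes close to its bound. It then applies a short pulse, which moves $x_j$ inward and returns $x_{j+1},\dots,x_n$ to nearly zero. Condition (5) makes room for the large transients of these later states.

The unknown quantities are handled by running through guesses, as in the switching controllers of [18], [19]. *Mode* $m\in\{1,2,\dots\}$ guesses that $L\le m$, $N\le m$ and $\sigma=\sigma^{(m)}$. The sequence $\sigma^{(m)}$ cycles through $\{-1,1\}^n$ with period $2^n$. Let $\kappa_{m,i}$ be the row given by Lemma 1 for the signs $\sigma^{(m)}_i,\dots,\sigma^{(m)}_n$.

### A. Design of the corrective pulse

Suppose that a pulse starts at $(t_0,x^0)\in\Omega_n$. Put $r=h(t_0,x^0)$. The *index* of the pulse is the least $j$ with $h_j=r$. Set

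$$
a=r^\alpha,\qquad w=\sqrt{ar},\qquad \tau=r^\theta,\qquad \lambda=r^{-\gamma}. \tag{8}
$$

By (6), both $\lambda\tau$ and $\lambda a$ are negative powers of $r$. Moreover, as $r\to0$,

$$
\lambda^{-H}\ll\tau^H\ll a\ll w\ll r. \tag{9}
$$

The target of the pulse is

$$x^*=(x_1^0,\dots,x_{j-1}^0,\ x_j^0-a\operatorname{sgn}x_j^0,\ 0,\dots,0).$$

The pulse consists of stages $i=j,\dots,n$, each of length $\tau$. In stage $i$,

$$
u=\lambda^{n+1-i}\kappa_{m,i}\,z,\qquad z=(z_i,\dots,z_n),\quad z_k=\lambda^{i-k}(x_k-x_k^*). \tag{10}
$$

Several stages are needed because holding $x_i$ against the noise makes $x_{i+1}$ large. The states must be released one at a time.

The pulse *fails*, and is stopped at once, if the state reaches the boundary of the box

$$
|x_k-x_k^0|\le w\quad(k\le j),\qquad |x_k|\le w\lambda^{k-j}\quad(j<k\le n). \tag{11}
$$

A pulse that runs to its end is *successful* if its final state satisfies

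$$
h\ge r+a/2,\qquad |x_j|\le|x_j^0|-a/2,\qquad |x_k|\le1\quad(j<k\le n). \tag{12}
$$

Otherwise it also fails.

*Lemma 2:* For each $m$ there is a continuous nonincreasing function $\delta_m$, independent of the plant, with $0<\delta_m(R)\le1/(1+R)$, such that the following hold whenever $r\le\delta_m(|x^0|)$.

i) The point $x^0$ is interior to the box (11), and $n\tau\le a/2$. For $t_0\le t\le t_0+n\tau$ and $x$ in the box, $h=h_j\in[r/2,2r]$, and all constraints (3) hold with the input (10).

ii) If the guesses of mode $m$ are correct, the pulse does not fail.

*Proof.* It suffices to fix $R\ge|x^0|$ and prove the claims for all sufficiently small $r$. The function $\delta_m$ is then chosen below the resulting thresholds for integer $R$. Here $K$ depends only on $m$, $R$, the constraints and the exponents in (6).

i) The first sentence follows from (9) and $w\lambda\to\infty$.

Since $h_j\le1$ at the starting point, one of $\Psi_j^\pm$ is at most $R+1$ there. Hence (5) gives $h_k\ge\eta$ for all $k<j$, where $\eta>0$ does not depend on $r$. Apply Assumption 2 successively for $k=1,\dots,j$. It shows that $\Psi_k^\pm$ are $K$-Lipschitz on the box, so that $h_k$ varies there by at most $Kw$. Thus $h_k\ge\eta/2$ for $k<j$, and $r/2\le h_j\le2r$.

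For $k=j+1,\dots,n+1$ in turn, (5) now gives $\Psi_k^\pm\ge r\lambda^{k-j}/K$. On the other hand, (10) and (11) give $|x_k|\le Kw\lambda^{k-j}$, including for $x_{n+1}=u$. Since $w\ll r$ and $r\lambda\to\infty$, these constraints hold with clearance at least one.

ii) Let $t_i$ be the starting time of stage $i$. We show by induction that, at time $t_i$,

$$
|x_k-x_k^*|\le K\tau^H\quad(k<i),\qquad
|z|\le\begin{cases}a,&i=j,\\ K\lambda^{1-H},&i>j.\end{cases} \tag{13}
$$

For $i=j$ this holds because $R/\lambda\le a$.

During stage $i$, as long as $|\bar x_{i-1}|\le R+1$, we have

$$dz=\lambda A(t)z\,dt+\phi\,dt+d\tilde D,\qquad |\phi|\le K(1+|z|).$$

Here $A(t)$ is the closed-loop matrix of Lemma 1, and $\tilde D_k=\lambda^{i-k}D_k$ has Hölder constant at most $m$. Let $\Phi$ be the transition matrix of $\lambda A$. After integration by parts, the noise term in the variation of constants formula is

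$$\Phi(t,t_i)\big(\tilde D(t)-\tilde D(t_i)\big)-\int_{t_i}^t\Phi(t,s)\lambda A(s)\big(\tilde D(t)-\tilde D(s)\big)ds .$$

By Lemma 1, its norm is at most $K\lambda^{-H}$. For large $\lambda$, Gronwall's inequality absorbs $\phi$ and gives

$$
|z(t)|\le Ke^{-\lambda(t-t_i)/K}|z(t_i)|+K\lambda^{-H}. \tag{14}
$$

The integral of $|x_i|$ over the stage is therefore at most $K\tau+K|z(t_i)|/\lambda\le K\tau^H$. By (1), each $x_k$ with $k<i$ moves by at most $K\tau^H$. In particular, $|\bar x_{i-1}|\le R+1$ persists through the stage.

Since $\lambda\tau$ is a negative power of $r$, (14) gives $|z|\le K\lambda^{-H}$ at the end of the stage. Passing to the next stage drops $z_i$ and multiplies the other entries by $\lambda$. This proves (13).

By (13) and (14), throughout the pulse $|x_k-x_k^0|\le Ka$ for $k\le j$, and $|x_k|\le Ka\lambda^{k-j}$ for $k>j$. Since $a\ll w$, the boundary of the box is not reached.

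At the end, $|x-x^*|\le K\tau^H\ll a$, and $\Psi_j^\pm$ have changed by at most $K\tau^H$. Moreover $|x_j^0|\ge c_0-r>a$, so the step toward zero is a step away from the nearer bound. Hence (12) holds. $\square$

### B. Switching law

1. At each integer time, drop any running pulse and set $m=1$.
2. If no pulse is running and $h>\delta_m(|x|)$, idle with $u=0$.
3. If no pulse is running and $h\le\delta_m(|x|)$, start a pulse.
4. When a pulse fails, increase $m$ by one.

No constraint is violated during a pulse, even in a wrong mode, by Lemma 2 i). None is violated while idling either. Indeed, the state stays finite by (2), so leaving $\Omega_n$ would force $h\to0$, and rule 3 would apply first.

It remains to exclude an accumulation of switching times and to bound the signals.

### C. Estimates between failures

A *phase* is a maximal interval $[S,S')$, within one window and before any accumulation of switching times, on which $m$ is constant. Every pulse of the phase that ends before $S'$ is successful. A time is *free* if it is not interior to a pulse.

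To remove the transients, put $\xi_k(t)=0$ if $t$ is interior to a pulse of index less than $k$, and $\xi_k(t)=x_k(t)$ otherwise. Then $\xi_1=x_1$ at all times, and $\xi=x$ at free times. Put $\xi_{n+1}=0$.

*Lemma 3:* Let $L,N\le M$. There is a constant $C$, depending only on $M$ and the design data, such that for $t'\le t$ in a phase,

$$
|\xi(t)|\le C(1+|\xi(t')|),\qquad |\xi(t)|\le C(t-S)^{-n}. \tag{15}
$$

*Proof.* **Step 1.** We first prove an estimate of the kind used for reflected processes:

$$
|\xi_k(t)|\le|\xi_k(t')|+C+C\int_{t'}^t|\bar\xi_{k+1}(s)|\,ds . \tag{16}
$$

By symmetry, assume $\xi_k(t)>1$. Let $t''$ be the supremum of the times in $[t',t]$ at which $\xi_k\le1$, or $t''=t'$ if there are none. No pulse of index less than $k$ runs in $(t'',t)$, and $x_k>1$ there. By continuity and (12), $x_k(t'')\le\max\{1,|\xi_k(t')|\}$.

Consider $x_k-D_k$ on $[t'',t]$.

- Outside pulses of index $k$, its derivative is at most $2L(1+|\bar\xi_{k+1}|)$.
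- Over a complete pulse of index $k$, it increases by at most $N(n\tau)^H-a/2$, by (12). This quantity is negative for $r$ below a threshold depending on $M$. It is therefore at most $C\tau$ for all $r\le1$.
- At most two pulses of index $k$ are only partly contained in the interval. Each contributes at most $2+N$, by (11).

The interval has length at most one, and $D_k$ changes on it by at most $N$. Adding the contributions proves (16). Gronwall's inequality gives the first bound in (15).

**Step 2.** The second bound follows by a one-sided form of Landau's interpolation argument. Put $\Lambda(t)=\max_k|\xi_k(t)|^{1/k}$. Let $Q$ be the supremum of $(t-S)\Lambda(t)$ over a compact initial part of the phase. It suffices to bound $Q$, so assume $Q\ge4n$.

Choose $t^*$ with $(t^*-S)\Lambda(t^*)\ge Q/2$, and write $\Lambda=\Lambda(t^*)$. Then $\Lambda\ge Q/2$. The interval $J=[(S+t^*)/2,\,t^*]$ has length at least $n/\Lambda$, and $\Lambda(t)\le4\Lambda$ on $J$.

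Suppose that $|\xi_k(t)|\ge\varepsilon\Lambda^k$, where $k\ge2$, $0<\varepsilon\le1$ and $[t-1/\Lambda,t]\subset J$. Put $\varepsilon'=\varepsilon/(4^{n+2}C)$, with $C\ge1$ from (16). For large $\Lambda$, (16) gives

$$|\xi_k|\ge\varepsilon\Lambda^k/2\quad\text{on }I=[t-\varepsilon'/\Lambda,\,t].$$

Hence no pulse of index less than $k$ runs in $I$. So $\bar\xi_k=\bar x_k$ on $I$, and $x_k$ has constant sign there. By (1), the change of $x_{k-1}$ across $I$ has magnitude at least

$$\frac{\varepsilon'}{\Lambda}\Big(\frac{\varepsilon\Lambda^k}{2L}-L\big(1+(4\Lambda)^{k-1}\big)\Big)-N .$$

For large $\Lambda$, it follows that $|\xi_{k-1}|\ge\varepsilon\varepsilon'\Lambda^{k-1}/(8M)$ at an endpoint of $I$.

Start at $t^*$ with $\varepsilon=1$ and repeat this step at most $n-1$ times. The result is a time at which $|x_1|\ge\Lambda/C$. Since $\Psi_1^\pm$ are bounded, $\Lambda$ and hence $Q$ are bounded in terms of $M$. $\square$

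Define $\rho=|x|+1/h$.

*Lemma 4:* Let $L,N,m\le M$. There are a nondecreasing function $\Gamma_M$ and a constant $C_M$ such that the following hold.

i) If $t'$ is a free time of a phase, then $\rho+|u|\le\Gamma_M(\rho(t'))$ on the rest of the phase. The phase contains finitely many pulses.

ii) A phase of length at least $1/M$ contains a free time at which $\rho\le C_M$.

*Proof.* i) By (15), $|\xi|\le R:=C(1+\rho(t'))$ after $t'$. While the controller idles, $h\ge\delta_m(R)$, and each successful pulse increases $h$. Thus

$$h\ge\min\{1/\rho(t'),\ \delta_m(R)\}$$

at all later free times. This bounds $r$ and $\tau$ from below for every pulse. The claim follows from (10), (11) and Lemma 2 i).

ii) On $J=[S+1/(2M),S')$, (15) gives $|\xi|\le R:=C(2M)^n$. If the controller idles at some time in $J$, then $h>\delta_m(R)$ at that time, and the claim holds.

Otherwise $J$ is covered by consecutive pulses. Let $r$ be the starting clearance of the last one. Each earlier pulse raised $h$ by at least its own length, by (12) and Lemma 2 i). Their total length is therefore at most $r$. The last pulse also has length at most $r$. Hence $r\ge1/(4M)$. At the start of the last pulse, $h=r\le1/(1+|x|)$, so $\rho\le8M$. $\square$

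## IV. Boundedness and Constraint Satisfaction

**Theorem 1:** Let the constraints satisfy Assumption 2 and widen with some order $\gamma>2$. For every plant satisfying Assumption 1 and every initial state with $(0,x(0))\in\Omega_n$, the controller of Section III has the following properties.

i) It enforces (3). Almost surely, it switches finitely often on every bounded interval.

ii) For each $\varepsilon>0$ there is an $R$, independent of the initial state, such that

$$
\mathbb P\Big(\sup_{\ell\le t<\ell+1}\big(|x|+|u|+1/h\big)>R\Big)\le\varepsilon,\qquad \ell=1,2,\dots \tag{17}
$$

For $\ell=0$, the same holds with $R$ depending on the initial state.

iii) Almost surely, $-\Psi_1^-(t)<y(t)-y_d(t)<\Psi_1^+(t)$ for all $t\ge0$.

**Proof i).** Between switching times, the closed loop is an Itô equation with locally Lipschitz coefficients of linear growth. The switching times are stopping times. Thus a unique solution exists up to their limit $\zeta$, and it satisfies (3) by Section III-B.

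Stop $D$ at $\zeta$. Since $G$ is bounded, the Burkholder–Davis–Gundy inequality gives $\mathbb E|D(t)-D(s)|^p\le C_p|t-s|^{p/2}$ for all $p\ge2$. Since $H<1/2$, Kolmogorov's continuity criterion gives

$$
\sup_\ell\mathbb E N_\ell\le C(L,H,n). \tag{18}
$$

In particular, all $N_\ell$ are almost surely finite.

Some mode $m\le\lceil\max\{L,N_\ell\}\rceil+2^n$ makes correct guesses in window $\ell$. By Lemma 2 ii), the controller never passes that mode in this window. The window therefore has finitely many phases, and each has finitely many pulses by Lemma 4 i). Hence $\zeta=\infty$.

**Proof ii).** For $\ell\ge1$, put $M=\lceil\max\{L,N_{\ell-1},N_\ell\}\rceil+2^n$. Window $\ell-1$ has at most $M$ phases, so one of them has length at least $1/M$. By Lemma 4 ii), it contains a free time with $\rho\le C_M$.

At most $2M$ phases lie between that time and $\ell+1$. Each phase begins at a free time, and $\rho$ is continuous. Repeated use of Lemma 4 i) bounds the supremum in (17) by a deterministic function of $M$. Now (18) and Markov's inequality give (17). For $\ell=0$, start the same argument from $\rho(0)$.

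**Proof iii).** This is the first constraint in (3). $\square$

*Remark 1:* Lemmas 2–4 use only (6) and the Hölder continuity of $D$. For $H\in(0,1]$ and $\gamma>1/H$, the same construction therefore keeps the constraints against every locally $H$-Hölder additive path $D$. For bounded disturbances, as considered in [6], one can take $D=0$ and any $\gamma>1$.

## V. Sharpness of the Growth Condition

### A. Below the critical rate

**Theorem 2:** Let Assumptions 1–3 hold, and let $1<\gamma<2$ and $1\le j<k\le n+1$. Let $P=(t^*,\bar x_j^*)$ satisfy $t^*>0$, $(t^*,\bar x_{j-1}^*)\in\Omega_{j-1}$ and $h_j(P)=0$. Put $p_i=\gamma(i-j)-1$.

Suppose that $P$ has a neighbourhood $U$ such that, at all points of $\Omega_{k-1}$ with $(t,\bar x_j)\in U$,

$$
|x_i|\le h_j^{-p_i}\ \text{ for all } j<i<k\quad\Longrightarrow\quad\max\{\Psi_k^+,\Psi_k^-\}\le h_j^{-p_k}. \tag{19}
$$

Then no nonanticipative input enforces (3) from any initial state.

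**Proof.** Suppose that some input enforces (3). By symmetry, let $P$ lie on the upper boundary. Shrink $U$ to a small box whose projection has compact closure in $\Omega_{j-1}$, and on which $h_j=\Psi_j^+-x_j$.

While $(t,\bar x_j)\in U$, Itô's formula and Assumptions 1 and 3 give

$$dh_j=\mu\,dt+dZ,\qquad |\mu|\le C(1+|x_{j+1}|),\qquad 1/C\le d\langle Z\rangle/dt\le C .$$

Outside $U$, continue the martingale $Z$ by $dZ=G_1\,dW$. Put

$$\varepsilon=\frac{2-\gamma}{2n+3},\qquad r_\ell=2^{-\ell}r_0,$$

where $r_0>0$ is small. The constants in Steps 2 and 3 do not depend on $r_0$.

**Step 1: Reaching a neighbourhood of $P$.** We claim that, with positive probability, at time $t^*$,

$$
|\bar x_j-\bar x_j^*|<r_0,\qquad r_0/2<h_j<r_0,\qquad |x_i|<1\quad(j<i<k). \tag{20}
$$

The admissible point $(\bar x_{j-1}^*,\,x_j^*-3r_0/4,\,0,\dots,0)$ satisfies (20). The relative coordinates $(x_i+\Psi_i^-)/(\Psi_i^++\Psi_i^-)$ identify $\Omega_{k-1}$ with $[0,\infty)\times(0,1)^{k-1}$. Hence a $C^1$ curve $\varphi$ with graph in $\Omega_{k-1}$ joins $\bar x_{k-1}(0)$ to this point in time $t^*$.

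We use the usual support argument. Put $v=\eta^2-\|\bar x_{k-1}-\varphi\|^2$, with $\eta$ small. While $v>0$, the constraint bounds $x_k$, so $\bar x_{k-1}$ has bounded drift. The drift of $v^2$ is then at least

$$4(\eta^2-v)/L-Cv\ge-C'v^2$$

for a large constant $C'$. Thus $e^{C't}v^2$, stopped when $v=0$, is a submartingale. It follows that $v>0$ on $[0,t^*]$ with probability at least $e^{-C't^*}$. This proves the claim.

**Step 2: Exceptional events.** Condition on (20). Let $T_0=t^*$, and let $T_{\ell+1}$ be the first time after $T_\ell$ at which $h_j=r_{\ell+1}$.

If $T_\ell<\infty$, call $\ell$ *good* when $Z-Z(T_\ell)$ reaches $-2r_\ell$ within time $r_\ell^{2-2\varepsilon}$, and does so before reaching $r_\ell^{1-\varepsilon}/2$. Write $Z$ as a time-changed Brownian motion. The reflection principle and the gambler's ruin formula show that $\ell$ fails to be good with conditional probability at most $Cr_\ell^\varepsilon$.

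By Doob's inequality, $|D-D(t^*)|\le r_0^{1/4}$ on $[t^*,t^*+r_0]$, except with probability at most $Cr_0^{1/2}$.

For small $r_0$, these exceptional probabilities sum to less than one, and $\sum_\ell r_\ell^{2-2\varepsilon}\le r_0$. Fix a path outside all the exceptional events.

**Step 3: Descent to the boundary.** We show by induction that $T_{\ell+1}-T_\ell\le r_\ell^{2-2\varepsilon}$, and that on $[T_\ell,T_{\ell+1}]$,

$$
(t,\bar x_j)\in U,\qquad h_j<r_\ell^{1-\varepsilon},\qquad |x_i|<r_\ell^{-(1-\varepsilon)p_i}\quad(j<i<k). \tag{21}
$$

These conditions hold at $T_\ell$. Follow the path until (21) fails, or $T_{\ell+1}$ occurs, or $Z-Z(T_\ell)$ reaches $-2r_\ell$. Since $\ell$ is good, this takes time at most $r_\ell^{2-2\varepsilon}$.

Until then, (19) applies and $h_j\ge r_\ell/2$. Hence $|x_i|\le Cr_\ell^{-p_i}$ for $j<i\le k$. Note that $2-2\varepsilon-\gamma=(2n+1)\varepsilon$ and $0<p_i<2n$. The drift therefore moves each of $h_j,x_1,\dots,x_j$ by at most $Cr_\ell^{1+\varepsilon}$. For $j<i<k$, it moves $x_i$ by at most

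$$Cr_\ell^{-p_i+(2n+1)\varepsilon}\le Cr_0^\varepsilon\,r_\ell^{-(1-\varepsilon)p_i}.$$

Sum these geometric bounds over the present and earlier intervals, and add the noise. This gives

$$|\bar x_j-\bar x_j^*|\le Cr_0^{1/4},\qquad |x_i|\le2+Cr_0^\varepsilon\, r_\ell^{-(1-\varepsilon)p_i}.$$

Also $h_j\le2r_\ell+r_\ell^{1-\varepsilon}/2$. For small $r_0$, these estimates show that (21) cannot fail first.

Nor can $Z-Z(T_\ell)$ reach $-2r_\ell$ first, since $h_j$ would then be negative. So $T_{\ell+1}$ occurs first, which completes the induction.

Consequently $h_j$ reaches zero by time $t^*+r_0$ with positive probability. This is a contradiction. $\square$

*Remark 2:* Condition (19) holds whenever $\Psi_k^\pm$ are bounded over a neighbourhood of $P$. Under Assumptions 1–3, the constraints (3) therefore cannot be enforced if even one of $x_2,\dots,x_n,u$ has finite bounds that depend only on time.

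Theorems 1 and 2 match for power laws. Let

$$
\Psi_k^\pm=c_k^\pm(t)\prod_{j<k}q_j^{-p_{kj}},\qquad q_j=\frac{4(\Psi_j^+-x_j)(\Psi_j^-+x_j)}{(\Psi_j^++\Psi_j^-)^2}\in(0,1]. \tag{22}
$$

Here $p_{kj}\ge0$. The functions $c_k^\pm$ are positive and $C^2$, bounded above and away from zero, with bounded derivative. For symmetric bounds, $-\frac12\log q_j$ is the usual logarithmic BLF. If the input is unconstrained, omit $k=n+1$ below.

**Corollary 1:** Suppose that no exponent $p_{kj}$ in (22) equals $2(k-j)-1$. Then the following are equivalent.

i) For some plant satisfying Assumptions 1 and 3, some input enforces (3) from some initial state.

ii) One controller enforces (3) for every plant satisfying Assumption 1, from every admissible initial state.

iii) $p_{kj}>2(k-j)-1$ for all $j<k$.

**Proof.** The quantity $q_j(\Psi_j^++\Psi_j^-)$ lies between $2h_j$ and $4h_j$. Assumption 2 follows from this by induction on $k$. It also follows that $q_j\le Ch_j$.

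If iii) holds, choose $\gamma>2$ with $p_{kj}\ge\gamma(k-j)-1$ for all pairs. Then (5) holds, and Theorem 1 gives ii). Clearly ii) implies i).

If iii) fails, fix a $j$ for which it fails, and take the least $k$ with $p_{kj}<2(k-j)-1$. Choose $\gamma\in(1,2)$ with $p_{kj}<\gamma(k-j)-1$. Near any point $P$ as in Theorem 2, the factors $q_1,\dots,q_{j-1}$ are bounded below, and $q_j$ is comparable to $h_j$.

For $j<i<k$, the choice of $k$ gives $\Psi_i^\pm\ge h_j^{1-2(i-j)}/C$. For small $h_j$, the premise of (19) therefore implies $|x_i|\le\frac12\min\{\Psi_i^+,\Psi_i^-\}$. Since $\Psi_i^+$ and $\Psi_i^-$ are comparable, $q_i$ is bounded below. Hence $\Psi_k^\pm\le Ch_j^{-p_{kj}}$, and (19) holds near $P$. Theorem 2 excludes i). $\square$

### B. An integral test at the critical rate

Consider the chain

$$
dx_1=x_2\,dt+g\,dW,\qquad dx_i=x_{i+1}\,dt\quad(2\le i\le n), \tag{23}
$$

where $W$ is scalar, $g\ne0$ is constant, and $x_1(0)>0$. The only state constraint is $x_1>0$, and the input must satisfy $|u|\le\Psi(x_1)$.

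For $n=1$ and $\Psi(s)=c/s$, Feller's test gives the condition $c\ge g^2/2$. For $n\ge2$, constants play no role.

**Theorem 3:** Let $n\ge2$, and let $\Psi:(0,\infty)\to(0,\infty)$ be nonincreasing and locally Lipschitz. From any initial state with $x_1(0)>0$, some nonanticipative input with $|u|\le\Psi(x_1)$ keeps $x_1>0$ for all time almost surely if and only if

$$
\int_0^1\big(s^2\Psi(s)\big)^{1/(2n-3)}ds=\infty . \tag{24}
$$

In that case, $u=\Psi(x_1)$ does so.

**Proof.** Rescaling the state does not affect (24), so take $g=1$. Put

$$\nu=2n-3,\qquad r_\ell=2^{-\ell},\qquad \pi_\ell=r_\ell\big(r_\ell^2\Psi(r_\ell)\big)^{1/\nu}.$$

By monotonicity of $\Psi$, (24) is equivalent to $\sum_\ell\pi_\ell=\infty$.

**Step 1: Sufficiency.** Let $u=\Psi(x_1)$, and fix a horizon $t_1\ge1$. The solution exists as long as $x_1$ has not approached zero. Since $u>0$, there is a constant $C$ with $x_2,\dots,x_{n+1}\ge-C$ up to time $2t_1$.

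For large $\ell$, let $T_\ell$ be the first time that $x_1=r_\ell/2$. We show that, for some $c>0$ and all large $\ell$ with $\pi_\ell\ge r_\ell^{1/3}$,

$$
\mathbb P(T_{\ell+1}\le t_1)\le\big(1-c\min\{1,\pi_\ell\}\big)\,\mathbb P(T_\ell\le t_1). \tag{25}
$$

The omitted values of $\pi_\ell$ are summable. Hence (25) gives $\mathbb P(T_\ell\le t_1)\to0$, which proves sufficiency.

Suppose that $T_\ell\le t_1$, and restart time and $W$ at $T_\ell$. Write $r=r_\ell$ and $X=r/\min\{1,\pi_\ell\}$. Then

$$r\le X\le r^{2/3},\qquad r^2\Psi(r)\ge X^{-\nu}.$$

With $c_1=1/(16(n-1)!)$, consider three independent events:

- $|W(t)|\le r/16$ on $[0,r^2]$;
- $W(t)-W(r^2)\ge-r/16$ on $[r^2,2X^2]$;
- $W(t)-W(2X^2)\ge-c_1t/X$ for all $t\ge2X^2$.

By scaling, the first and third have fixed positive probabilities. By the reflection principle, the second has probability at least $cr/X$. It remains to show that together they keep $x_1>r/4$ for time $t_1$.

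On $[0,2X^2]$, we have $x_1\ge r/2-r/8-2CX^2>r/4$ for small $r$. For later times there are two cases.

If $x_1\le r$ throughout $[0,r^2]$, then $\int_0^{r^2}u\,ds\ge X^{-\nu}$. Taylor's formula gives

$$\int_0^tx_2\,ds\ge\frac{X^{-\nu}(t-r^2)^{n-1}}{(n-1)!}-Ct .$$

Otherwise $x_2>1/(4r)$ at some time in $[0,r^2]$. Since $\dot x_2\ge-C$, we get

$$\int_0^tx_2\,ds\ge\frac{t-r^2}{4r}-Ct .$$

For $2X^2\le t\le t_1$, we have $t-r^2\ge t/2\ge X^2$. In both cases the integral is therefore at least $2c_1t/X-Ct\ge c_1t/X$. The third event now gives $x_1\ge3r/8$. This proves (25).

**Step 2: A Brownian estimate.** Suppose that $\sum_\ell\pi_\ell<\infty$. Let $B$ be a Brownian motion started at $b=x_1(0)$, and let $T$ be its hitting time of zero. Put

$$\psi=\Psi\mathbf 1_{(0,1]},\qquad J_t=\int_0^t\psi(B_s)\,ds .$$

We claim that

$$
\int_0^T(T-t)^{2n-4}J_t^2\,dt<\infty\quad\text{almost surely}. \tag{26}
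$$

Let $\mathbb P^\uparrow$ be the law of the three-dimensional Bessel process started at $b$. We use three standard facts [16].

- For a stopping time $\tau$, $\mathbb E[B_\tau;\tau<T]=b\,\mathbb P^\uparrow(\tau<\infty)$.
- The Bessel process visits $(0,r]$ with probability $\min\{1,r/b\}$.
- From any point of $(0,r]$, its expected total time in $(0,r]$ is at most $r^2$.

Let $O_\ell$ be the total time spent in $(0,r_\ell]$. Then $J_\infty\le\sum_{\ell\ge0}\Psi(r_{\ell+1})O_\ell$. Since $1/\nu\le1$, subadditivity, the strong Markov property and Jensen's inequality give

$$\mathbb E^\uparrow J_\infty^{1/\nu}\le\sum_\ell\frac{r_\ell}{b}\big(r_\ell^2\Psi(r_{\ell+1})\big)^{1/\nu}\le C\sum_\ell\pi_\ell<\infty .$$

Let $\tau_i$ be the first time that $J=2^i$, for $i\ge0$. On $\{\tau_i<T\}$, the reflection principle gives $\mathbb P(T-\tau_i>t\mid\mathcal F_{\tau_i})\le B_{\tau_i}/\sqrt t$. Integrating this tail bound yields

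$$\mathbb E\min\{1,\,4^i(T-\tau_i)_+^\nu\}\le2\cdot2^{i/\nu}\,\mathbb E[B_{\tau_i};\tau_i<T]\le2b\,2^{i/\nu}\,\mathbb P^\uparrow(J_\infty\ge2^i).$$

The right side is summable in $i$. Thus $\sum_i4^i(T-\tau_i)_+^\nu<\infty$ almost surely. Since $J_t^2\le1+\sum_i4^{i+1}\mathbf 1_{\{t\ge\tau_i\}}$, claim (26) follows.

**Step 3: Necessity.** Until $x_1$ reaches zero, every permitted input gives $|x_2(t)|\le\beta_t(x_1)$, where

$$\beta_t(B)=C(1+t)^{n-1}+\int_0^t\frac{(t-s)^{n-2}}{(n-2)!}\,\psi(B_s)\,ds,\qquad C\ge1 .$$

For $n=2$, the integral equals $J_t$. For $n\ge3$, it is at most $\int_0^t(T-s)^{n-3}J_s\,ds$, and we use Hardy's inequality

$$\int_0^T\Big(\int_0^t\phi\,ds\Big)^2dt\le4\int_0^T(T-t)^2\phi(t)^2\,dt .$$

In both cases, (26) gives $\int_0^T\beta_t(B)^2dt<\infty$ almost surely. Choose $K$ so that this integral is less than $K$ with positive probability.

Stop the controlled process when $x_1=0$ or $\int_0^t\beta_s(x_1)^2ds=K$. This stopping time is at most $K$, and $\int x_2^2\,dt\le K$ up to it. By Novikov's criterion and Girsanov's theorem, there is an equivalent measure under which the stopped $x_1$ is a Brownian motion stopped by the same rule. It reaches zero with positive probability under that measure, and hence also under the original one. $\square$

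## VI. Example and Discussion

Take $n=3$ and the symmetric constraints

$$|x_1|<c_1,\qquad |x_2|<\frac{c_2}{q_1^{2}},\qquad |x_3|<\frac{c_3}{q_1^{4}q_2^{2}},\qquad |u|<\frac{c_4}{q_1^{6}q_2^{4}q_3^{2}},$$

with $q_j$ as in (22). These constraints widen with order $\gamma=7/3$. Condition (6) holds with $H=0.48$, $\theta=2.25$ and $\alpha=1.05$.

By Theorem 1, one controller enforces these constraints for every plant satisfying Assumption 1, however small the positive constants $c_i$ are. Now replace $q_1^6$ by $q_1^{4.9}$ in the input bound. By Corollary 1, no controller then succeeds for any plant that also satisfies Assumption 3, however large the constants are.

The odd exponents have a simple origin. Brownian noise crosses a clearance $h$ in time of order $h^2$. Moving $x_j$ by $h$ in that time through $k-j$ integrations requires $x_k$ to be of order $h^{1-2(k-j)}$.

Theorem 3 shows where this scaling argument stops being exact. If $\Psi(s)=c\,s^{1-2n}(\log(1/s))^{-p}$ near zero, then (24) holds exactly when $p\le2n-3$, for any $c>0$. A slightly subcritical input suffices because the integrators store the impulse collected near the boundary. That impulse takes effect during an occasional long excursion of the noise.

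The controller serves to locate the threshold. It assumes exact continuous state measurement, its gains are very large, and no simulation is reported. The linear growth condition in Assumption 1 is also a real restriction. For instance, it excludes the simulation plant of [6], whose drift grows exponentially in $x_2$.

## VII. Conclusion

For pure feedback systems with linearly growing drift, gains bounded above and away from zero, and bounded nondegenerate noise, almost sure full-state constraints must depend on the state. For power-law bounds, the threshold exponents are $2(k-j)-1$. Above all of them, one controller succeeds without a model. Below any one of them, an exact model does not help. For a single state constraint on an integrator chain, the integral (24) decides the critical case. The critical case with several state constraints, and the thresholds for superlinear drift or unbounded diffusion, remain open.
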